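# Towards a Complete List of the Conservation Laws of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines all continuous functions of the weights that gradient descent conserves exactly at finite step size. Specifically, we prove that for every real-analytic loss, a continuous quantity that is conserved for an interval of step sizes is a function of the *frozen component* of the weights, *i.e.*, of their projection onto the directions orthogonal to all gradients. The theorem needs no rank, genericity or symmetry assumption on the network, and it holds for one fixed dataset. Additionally, we prove the same classification for one fixed step size when the labels may vary. Hence, no step-size correction turns a nonlinear law of gradient flow, such as balancedness, into an exact data-independent law. We also give versions for ReLU networks, discontinuous laws and momentum, together with examples showing that the assumptions are needed.

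## 1 Introduction

Conservation laws are a basic tool in the analysis of training. For example, gradient flow on a two-layer linear network preserves the balancedness matrix $W_1W_1^\top-W_2^\top W_2$. Laws of this kind underlie many results on convergence and implicit bias (Arora et al., 2018; Du et al., 2018). Marcotte et al. (2023) therefore asked for *all* the conservation laws of a given network, and they developed a method to find them for gradient flow.

However, networks are trained with finite steps, and finite steps break these laws (Kunin et al., 2021). This leaves the discrete form of the question: **which quantities does gradient descent conserve exactly?** The failure of the known laws does not answer it. A law might be repaired by terms depending on the step size, as happens for some geometric integrators. It might also depend on the dataset, or fail to be differentiable. To our knowledge, no answer is known for general architectures.

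The main difficulty is that the usual method computes a Lie algebra separately for each architecture. A general answer needs an argument that does not look inside the network.

Our starting point comes from watermarking. Tang et al. (2025) proved that if a convolutional filter receives only the fundamental frequency, then certain frequency components of the filter never change during fine-tuning. These components are linear in the weights and annihilate every gradient. Unlike balancedness, they are therefore *indifferent to the length of the step*.

In this study, we prove that this mechanism is the only one. We first show that every continuous law shares this indifference: if it survives a small range of step sizes, then it survives steps of every length and either sign. We then use long steps, at which different weights are sent to the same point, to force the law to depend only on the frozen component.

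Our contributions are the following. (1) We classify the continuous conservation laws of gradient descent for every real-analytic loss, including laws that depend on the dataset. (2) We classify the data-independent laws at one fixed step size, for the square loss and for the cross-entropy. (3) We treat ReLU networks, laws with no regularity, and momentum.

## 2 Related Work

Most work on conservation laws concerns continuous time. Kunin et al. (2021) derived laws from symmetries. Marcotte et al. (2023, 2025) proved completeness of the known laws for several shallow architectures. Tran et al. (2026) studied modern architectures, and Galley et al. (2026) studied laws that arise from symmetries of the data. For finite steps, Marcotte et al. (2025) bounded the drift of the laws of the flow.

The closest work is the preprint *Lost in Discretization* (2027). It counts the independent laws of several discrete update rules, under two conditions on the derivatives of the outputs at a given point. One condition is that the gradients span the orthogonal complement of the symmetry directions. For deep linear networks of equal width, it finds that no law survives plain gradient steps. That count is made near one point, whereas we consider laws defined on the whole parameter space. For such laws, we need neither condition, we do not assume differentiability, and one dataset suffices.

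In numerical analysis, it is classical that Runge–Kutta methods preserve linear invariants, and that the explicit Euler method does not preserve all quadratic ones (Hairer et al., 2006). This does not say which invariants survive for a *given* vector field. Section 3.4 shows that nonlinear ones can survive when the field is not a gradient.

Our proofs adapt several classical tools. These are the orbit arguments of control theory (Sussmann, 1973; Jakubczyk and Sontag, 1990), bifurcation from a simple eigenvalue (Crandall and Rabinowitz, 1971), and the constancy of a multiple principal curvature along its own directions (Cecil and Ryan, 2015). The flatness of the fibers of a gradient map, and the exclusion of real eigenvalues along a complete line, come from the theory of cylinder theorems that began with Hartman and Nirenberg (1959).

In contrast to earlier classifications, these tools give one answer for all analytic architectures.

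## 3 Method

### 3.1 Preliminaries: the frozen component of the weights

In this subsection, we put the invariant of Tang et al. (2025) in a general form. Let $\theta\in\mathbb R^n$ collect all the weights. Given a family of differentiable functions $\Phi$ of $\theta$, let

$$V=\operatorname{span}\{\nabla\Phi(\theta):\ \theta\in\mathbb R^n,\ \Phi\text{ in the family}\}. \tag{1}$$

Let $\Pi$ be the orthogonal projection onto $V^\perp$. We call $\Pi\theta$ the **frozen component**. A step along any of these gradients lies in $V$, so every function of $\Pi\theta$ is conserved. Moreover, $V^\perp$ consists exactly of the directions along which every $\Phi$ is constant.

**Proposition 3.1.** (**Frozen frequency components**, Tang et al., 2025, Corollary 3.3) *Suppose that each input channel of a $K\times K$ circular convolution is constant in space. Then, in each channel of the filter, gradient descent preserves*

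$$\sum_{t,s=0}^{K-1}W_{ts}\,e^{2\pi i(jt+ls)/K},\qquad (j,l)\in\{0,\dots,K-1\}^2\setminus\{(0,0)\}.$$

Indeed, the gradient in each channel is a constant array, and these sums vanish on constant arrays.

**Conventions.** *Analytic* means real-analytic on all of $\mathbb R^n$. This covers networks built from linear layers, convolutions, skip connections, softmax attention, analytic activations such as tanh, GELU and SiLU, and normalization layers with $\epsilon>0$. A continuous law is a continuous map $h:\mathbb R^n\to\mathbb R^m$ that the steps under consideration leave unchanged.

### 3.2 Invariants of gradient steps

In this subsection, we prove the converse of the above observation. We state it in a form that covers both varying step sizes and varying labels.

**Theorem 3.2.** (**Continuous laws depend only on the frozen component**, proven in Appendix A.3) *Let $\Phi_1,\dots,\Phi_k$ be analytic, let $V$ be the span of their gradients, and put*

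$$T_t(\theta)=\theta+\sum_{i=1}^k t_i\nabla\Phi_i(\theta),\qquad t\in\mathbb R^k. \tag{2}$$

*Let $h$ be continuous on $\mathbb R^n$. Suppose that every point has a neighborhood $U$ and a nonempty open set $P\subset\mathbb R^k$ such that $h\circ T_t=h$ on $U$ for all $t\in P$. Then $h(\theta)=h(\Pi\theta)$ for all $\theta$.*

The proof has three stages.

1. The identity $h\circ T_t=h$ extends to all $t$, although $h$ is only continuous.
2. If $\lambda\neq0$ is an eigenvalue of the Hessian of $\Phi_i$, then steps of length close to $-1/\lambda$ merge nearby points. Thus, $h$ is constant along the range of the Hessian.
3. If these directions and the gradient did not generate $V$, they would have a smooth first integral $H$. The roles then reverse: *$\Phi_i$ is a conservation law of gradient steps on $H$*. This forces $\nabla H$ to be a frozen direction.

**Corollary 3.3.** (**One dataset**) *Let $L$ be an analytic loss, let $V$ be the span of its gradients, and let $I$ be any nonempty open interval of step sizes. A continuous $h$ satisfies*

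$$h(\theta-\eta\nabla L(\theta))=h(\theta)\qquad\text{for all }\theta\in\mathbb R^n,\ \eta\in I$$

*if and only if it is a function of $\Pi\theta$.*

This is Theorem 3.2 with $\Phi_1=-L$. The interval may also depend on the neighborhood, so it suffices that $h$ is conserved by all sufficiently small steps near each point.

**Towards laws that depend on the step size.** We now fix $\eta>0$ and let the labels vary. Let $f(\theta,x)\in\mathbb R^q$ be the output of the network, where $x$ ranges over an arbitrary nonempty set $\mathcal X$.

**Corollary 3.4.** (**One step size**, proven in Appendix A.4) *Let $f(\cdot,x)$ be analytic for every $x\in\mathcal X$. In both of the following settings, the continuous laws of stochastic gradient descent with step size $\eta$ are exactly the continuous functions of $\Pi\theta$.*

*(a) The loss is $\frac12\|f(\theta,x)-y\|^2$, batches have size one, and $y$ ranges over a nonempty open set. Here, $V$ is spanned by the gradients of the outputs $f_i(\cdot,x)$.*

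*(b) The loss is the softmax cross-entropy, averaged over an arbitrary finite batch of labelled inputs, with repetition allowed. Here, $V$ is spanned by the gradients of the differences $f_i(\cdot,x)-f_j(\cdot,x)$.*

Since $\eta$ is fixed, the law may depend on it in any way.

**Towards ReLU networks and discontinuous laws.** Fix finitely many inputs. Call an open ball $U$ *regular* if each output at each of these inputs agrees on $U$ with an analytic function. Let $V_U$ be the span of their gradients on $U$. For networks composed of analytic operations, ReLU and max pooling, regular balls cover a dense open set.

**Theorem 3.5.** (**Arbitrary laws of piecewise analytic networks**, proven in Appendix A.3) *Let $U$ be a regular ball and fix $\eta>0$. There is a nonzero analytic function $\zeta$ with the following property. Let $h$ be any map on $\mathbb R^n$ that is unchanged by every square-loss step taken from a point of $U$, on one of the fixed inputs, with any label in $\mathbb R^q$. Then $h$ is locally constant on*

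$$(\theta+V_U)\cap U\cap\{\zeta\neq0\}\qquad\text{for every }\theta.$$

*If $h$ is continuous, then it is constant on each slice $(\theta+V_U)\cap U$.*

Thus, outside one null set, even a nonmeasurable law takes only countably many values on each slice. For ReLU networks on one fixed dataset, Lemma A.1 below also gives the conclusion of Corollary 3.3 for analytic laws, with $V$ spanned by the gradients of the loss on its smooth pieces.

**Towards momentum.** The heavy-ball update is $p'=\beta p-\eta\nabla L(\theta)$ and $\theta'=\theta+p'$, with $0<\beta<1$. This case is easier, and it does not need analyticity.

**Proposition 3.6.** (**Momentum**, proven in Appendix A.5) *Let $f$ be differentiable in $\theta$, and consider setting (a) with all labels in $\mathbb R^q$. The continuous laws $h(\theta,p)$ of the heavy-ball update are exactly the continuous functions of $\Pi\big(\theta+\frac{\beta}{1-\beta}p\big)$.*

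The conservation of this linear quantity is also noted in *Lost in Discretization* (2027).

### 3.3 Using the classification

The above results reduce the search for laws to finding the constant directions along which the network does not change. For a fully connected network, this can be done by hand. Let $z_1=W_1x+b_1$, let $z_l=W_l\,\phi(z_{l-1})+b_l$ for $2\le l\le D$, and let $f=z_D$.

**Corollary 3.7.** (**Fully connected networks**, proven in Appendix A.6) *Let $\phi$ be analytic and nonconstant, and let the depth and widths be arbitrary. In setting (a), $V^\perp$ consists exactly of the first-layer perturbations $(A_1,c_1)$ with $A_1x+c_1=0$ for all $x\in\mathcal X$. In particular, if $\mathcal X$ lies in no affine hyperplane, then every continuous law is constant.*

So the only conserved information is the part of the first layer that the inputs do not excite, just as in Proposition 3.1.

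**Exact invariants can be transplanted.** In either setting of Corollary 3.4, take any two weight vectors $\theta$ and $\theta'$. The vector $(I-\Pi)\theta+\Pi\theta'$ makes the same predictions on $\mathcal X$ as $\theta$. However, every continuous law takes the same value on it as on $\theta'$.

### 3.4 Verifying that the assumptions are needed

Each example below drops one assumption of Corollary 3.3 and violates its conclusion.

**Continuity on the whole space.** For $L=\frac12\|\theta\|^2$, we have $V=\mathbb R^n$. The direction $\theta/\|\theta\|$ is conserved for $0<\eta<1$, and it is continuous except at one point.

**Analyticity of the loss.** Let $L=\varphi(\|\theta\|^2)$, where $\varphi$ is smooth and nonconstant, vanishes on $(-\infty,1]$, and satisfies $|\varphi'|\le1$. Then $V=\mathbb R^n$, but $\theta/\max(\|\theta\|,\frac12)$ is continuous and conserved for $0<\eta<\frac14$.

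**More than one step size.** For $L(\theta)=\theta$ on $\mathbb R$ and one fixed $\eta$, the function $\sin(2\pi\theta/\eta)$ is conserved.

**The gradient structure.** Euler steps of every length along the field $F(x,y,z)=(z,1,0)$ preserve $x-yz$. Yet the values of $F$ span the $(x,y)$-plane.

## 4 Conclusion

We have proved that the continuous conservation laws of gradient descent on an analytic loss are exactly the functions of the frozen component of the weights. The result holds for one dataset and an interval of step sizes, and also for one step size and varying labels. It does not classify laws that are defined only locally, and Theorem 3.5 does not exclude discontinuous laws with countably many values. Approximate laws and adaptive optimizers are outside its scope.

## 5 Impact Statements

This work is theoretical. By Section 3.3, a continuous and exactly invariant ownership mark can be replaced without changing the predictions of the network. Such a mark should not be the only evidence of ownership.

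## A Proofs of the results

We begin with two lemmas. The first settles the case in which the conserved quantity is analytic.

**Lemma A.1.** *Let $u$ be $C^2$ on an open set $U\subset\mathbb R^n$, and let $F:\mathbb R^n\to\mathbb R$ be analytic. Suppose that for each $\theta\in U$,*

$$F(\theta+t\nabla u(\theta))=F(\theta) \tag{3}$$

*for all $t$ in some nonempty open interval. Then $F(z+t\nabla u(\theta))=F(z)$ for all $z\in\mathbb R^n$, $t\in\mathbb R$ and $\theta\in U$.*

*Proof.* By analyticity in $t$, Equation (3) holds for all real $t$. Let $B=\nabla^2u(\theta)$. Differentiating in $\theta$ gives

$$(I+tB)\,\nabla F(\theta+t\nabla u(\theta))=\nabla F(\theta). \tag{4}$$

Let $Be=\kappa e$ with $\kappa\neq0$. Set $t=-1/\kappa$ and take the inner product with $e$. This gives $e\cdot\nabla F(\theta)=0$. Since $B$ is real and symmetric, it follows that $B\nabla F(\theta)=0$.

For small $t$, the matrix $I+tB$ is invertible and fixes $\nabla F(\theta)$. So Equation (4) gives $\nabla F(\theta+t\nabla u(\theta))=\nabla F(\theta)$. Thus, every partial derivative of $F$ satisfies the hypothesis of the lemma. By induction, all derivatives of $F$ agree at $\theta$ and at $\theta+t\nabla u(\theta)$, for every $t$. The analytic functions $F$ and $F(\cdot+t\nabla u(\theta))$ have the same Taylor series at $\theta$, so they coincide. ∎

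The second lemma replaces the derivative of $h$, which need not exist. Let $h$ be any map on $\mathbb R^n$. A **motion** at $\theta_0$ is a smooth map $(\theta,s)\mapsto\sigma_s(\theta)$, defined near $(\theta_0,0)$, with $\sigma_0=\mathrm{id}$ and $h\circ\sigma_s=h$. Its **velocity** is the vector field $\partial_s\sigma_s|_{s=0}$. Let $E(\theta_0)$ be the set of values at $\theta_0$ of all such velocities. A **section** is a smooth vector field $Y$ with $Y(\theta)\in E(\theta)$ throughout its domain.

**Lemma A.2.**

*(a) Each $E(\theta)$ is a linear space. If $\psi$ is a diffeomorphism near $\theta$ with $h\circ\psi=h$, then $D\psi(\theta)^{-1}E(\psi(\theta))\subset E(\theta)$.*

*(b) If $Y$ is a section, and $\xi$ is locally a combination of velocities with smooth coefficients, then the Lie bracket $[\xi,Y]$ is a section.*

*(c) If $E(\theta)=\mathbb R^n$, then $h$ is constant near $\theta$.*

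*(d) If $h$ is continuous, then it is constant along every curve with $\gamma'(s)=\sum_ic_i(s)Y_i(\gamma(s))$, where the $Y_i$ are finitely many sections and the $c_i$ are smooth.*

*Proof.* (a) If $\sigma$ and $\tau$ are motions, then so is $\sigma_{as}\circ\tau_{bs}$, and its velocity is the corresponding linear combination. If $\tau$ is a motion at $\psi(\theta)$, then $\psi^{-1}\circ\tau_s\circ\psi$ is a motion at $\theta$.

(b) First let $\xi$ be the velocity of $\sigma$. By (a), the vector $D\sigma_s(\theta)^{-1}Y(\sigma_s(\theta))$ lies in $E(\theta)$ for small $s$. Its derivative at $s=0$ is $[\xi,Y](\theta)$. The general case follows from $[a\xi,Y]=a[\xi,Y]-(Ya)\xi$.

(c) Choose motions $\sigma^1,\dots,\sigma^n$ whose velocities at $\theta$ form a basis. By the inverse function theorem, the points $\sigma^1_{s_1}\circ\dots\circ\sigma^n_{s_n}(\theta)$ cover a neighborhood of $\theta$.

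(d) We use the theorem of Nagumo (1942): a closed set is forward invariant under a locally Lipschitz vector field that belongs, at each point of the set, to the contingent cone of the set. Let $C$ be a level set of $h$, which is closed. At $\theta\in C$, each vector of $E(\theta)$ is the velocity of a smooth curve in $C$. So the theorem applies to $\mathbb R\times C$ and the field $(1,\sum_ic_i(s)Y_i(\theta))$. ∎

### A.1 Continuous laws are indifferent to the step length

**Lemma A.3.** *Under the hypotheses of Theorem 3.2, $h\circ T_t=h$ on $\mathbb R^n$ for every $t\in\mathbb R^k$.*

*Proof.* Let $\mathcal A$ be the vector space of analytic sections defined on all of $\mathbb R^n$, and put $A(\theta)=\{Y(\theta):Y\in\mathcal A\}$. Write

$$J_t=DT_t,\qquad R_t=\det(J_t)\operatorname{adj}(J_t),\qquad g_a=\sum_ia_i\nabla\Phi_i\quad(a\in\mathbb R^k).$$

The matrix $R_t(\theta)$ is analytic in $(t,\theta)$. It equals $\det(J_t)^2J_t^{-1}$ where $J_t$ is invertible, and it is zero elsewhere.

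*Step 1. For all $t,a\in\mathbb R^k$ and $Y\in\mathcal A$, the fields $R_t\,(Y\circ T_t)$ and $R_t\,g_a$ belong to $\mathcal A$.*

Fix $\theta$, and let $U$ and $P$ be given by the hypothesis at $\theta$. First let $t\in P$. If $J_t(\theta)$ is singular, then both fields vanish at $\theta$. Otherwise, $T_t$ is a diffeomorphism near $\theta$ that preserves $h$. Then $J_t(\theta)^{-1}Y(T_t\theta)\in E(\theta)$ by Lemma A.2(a). Moreover, $T_t^{-1}\circ T_{t+sa}$, formed with the local inverse, is a motion at $\theta$ with velocity $J_t^{-1}g_a$.

Hence, for $t\in P$, the values of both fields at $\theta$ lie in the linear space $E(\theta)$. These values are analytic in $t$, so they lie in $E(\theta)$ for every $t$.

*Step 2. Generically, $g_a(\theta)\in A(T_t\theta)$.*

Let $r=\max_\theta\dim A(\theta)$. Choose $Y_1,\dots,Y_r\in\mathcal A$ that are independent at some point. Let $\omega$ be their Gram determinant, with $\omega=1$ if $r=0$. Define

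$$\chi(t,\theta)=\det J_t(\theta)\cdot\omega(\theta)\cdot\omega(T_t\theta).$$

This function is analytic, and it is nonzero because $\chi(0,\theta)=\omega(\theta)^2$.

Suppose that $\chi(t,\theta)\neq0$. Then the $Y_i$ give bases of both $A(\theta)$ and $A(T_t\theta)$. By Step 1, $J_t(\theta)^{-1}A(T_t\theta)\subset A(\theta)$, and equality holds because the dimensions agree. Step 1 also gives $J_t(\theta)^{-1}g_a(\theta)\in A(\theta)$. Therefore,

$$g_a(\theta)\in\operatorname{span}\{Y_1(T_t\theta),\dots,Y_r(T_t\theta)\}. \tag{5}$$

*Step 3. Continuation along a segment.*

Let $\chi(t',\theta)\neq0$. Choose $t$ in the set $P$ that belongs to $\theta$, and put $a=t'-t$. The segment $\gamma(s)=T_{t+sa}(\theta)$, $0\le s\le1$, has constant velocity $g_a(\theta)$. The analytic function $s\mapsto\chi(t+sa,\theta)$ is nonzero at $s=1$, so it has finitely many zeros in $[0,1]$. Between these zeros, Equation (5) and Lemma A.2(d) show that $h\circ\gamma$ is constant. By continuity,

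$$h(T_{t'}\theta)=h(T_t\theta)=h(\theta).$$

The pairs $(t',\theta)$ with $\chi\neq0$ are dense, so continuity gives the claim for all pairs. ∎

### A.2 From gradient lines to the space $V$

**Lemma A.4.** *Let $\Phi$ be analytic, and let $V$ be the span of its gradients. There is a nonzero analytic function $\zeta$ with the following property. Let $U$ be open, and let $h$ be any map on $\mathbb R^n$ such that*

$$h(\theta+t\nabla\Phi(\theta))=h(\theta)\qquad\text{for all }\theta\in U,\ t\in\mathbb R. \tag{6}$$

*Then $h$ is locally constant on $(\theta+V)\cap U\cap\{\zeta\neq0\}$ for every $\theta$.*

*Proof.* The steps in Equation (6) preserve each translate of $V$. The function $\Phi$ is constant along $V^\perp$, so it is the same function on each translate. We may therefore work in one translate, assume that $V=\mathbb R^n$ with $n\ge1$, and extend $\zeta$ constantly along $V^\perp$ at the end.

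Write $g=\nabla\Phi$ and $S=\nabla^2\Phi$. Let $\mathfrak g$ be the Lie algebra generated by the analytic fields $g$ and $Sa$, where $a$ ranges over constant vectors. Consider three integers attached to $\theta$:

- the rank of $S(\theta)$;
- the number of distinct eigenvalues of $S(\theta)$, which equals $\dim\operatorname{span}\{I,S,\dots,S^{n-1}\}$;
- the dimension of $\mathfrak g(\theta)=\{\xi(\theta):\xi\in\mathfrak g\}$.

Each is maximal wherever a suitable analytic minor is nonzero. Let $\zeta$ be the product of these three minors, and put $\Omega=\{\zeta\neq0\}$. On $\Omega$, the eigenvalues have locally constant multiplicities. So they are smooth, and locally there is a smooth orthonormal frame of eigenvectors.

*Step 1. On $U\cap\Omega$, each field $e$ of this frame with eigenvalue $\lambda\neq0$ is locally a velocity.*

Suppose first that $\lambda$ is simple. Consider the following equations for $(v,\mu)\in\mathbb R^n\times\mathbb R$:

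$$\Big(\int_0^1S(\theta+\tau sv)\,d\tau\Big)v=\mu v,\qquad\|v\|^2=1. \tag{7}$$

At $s=0$, they have the solution $(e(\theta),\lambda(\theta))$. Their linearization there is

$$(\dot v,\dot\mu)\mapsto\big((S-\lambda)\dot v-\dot\mu e,\ 2e\cdot\dot v\big),$$

which is invertible because $\lambda$ is simple. The implicit function theorem gives smooth solutions $v(\theta,s)$ and $\mu(\theta,s)\neq0$. Put $\sigma_s(\theta)=\theta+sv(\theta,s)$. Equation (7) gives $g(\sigma_s\theta)-g(\theta)=\mu(\sigma_s\theta-\theta)$, that is,

$$\sigma_s\theta-\mu^{-1}g(\sigma_s\theta)=\theta-\mu^{-1}g(\theta).$$

Thus, one step sends $\theta$ and $\sigma_s\theta$ to the same point. By Equation (6), $\sigma$ is a motion, and its velocity is $e$.

Suppose next that $\lambda$ is multiple. Let $e'$ be another field of the frame with the same eigenvalue. Differentiating $Se'=\lambda e'$ in a direction $a$ gives

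$$(\partial_aS)e'=(\partial_a\lambda)e'-(S-\lambda)\partial_ae'.$$

Taking inner products with $e'$ and with $e$, we obtain

$$D^3\Phi(a,e',e')=\partial_a\lambda,\qquad D^3\Phi(a,e',e)=0.$$

Choose $a=e$ in the first identity and $a=e'$ in the second. Since $D^3\Phi$ is symmetric, $\partial_e\lambda=0$. Therefore,

$$\partial_e\big(\theta-g/\lambda\big)=e-Se/\lambda=0.$$

So all points of an integral curve of $e$ step to the same point. By Equation (6), the flow of $e$ is a motion.

*Step 2. On $U\cap\Omega$, we have $\mathfrak g(\theta)\subset E(\theta)$.*

The field $g$ is the velocity of the motion $\theta+sg(\theta)$. By Step 1, $Sa=\sum_{\lambda_i\neq0}\lambda_i(e_i\cdot a)e_i$ is locally a combination of velocities with smooth coefficients. The algebra $\mathfrak g$ is spanned by the nested brackets $[\xi_1,[\xi_2,\dots]]$ of these generators. By Lemma A.2(b) and induction, all these brackets are sections.

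*Step 3. On $\Omega$, we have $\mathfrak g(\theta)=\mathbb R^n$.*

Suppose not. Then $\mathfrak g$ defines an involutive distribution of constant rank less than $n$ on $\Omega$. By the Frobenius theorem, on some nonempty open set $U'\subset\Omega$ there is a smooth function $H$ such that

$$\nabla H\neq0,\qquad g\cdot\nabla H=0,\qquad S\nabla H=0. \tag{8}$$

Fix $\theta\in U'$. The map $g$ has constant rank near $\theta$. By the constant rank theorem, it maps a small neighborhood of $\theta$ onto a submanifold $M$, and its fibers there are connected submanifolds with tangent spaces $\ker S$. At every point of the fiber through $\theta$, the range of $S$ is the tangent space of $M$ at $g(\theta)$. Since $S$ is symmetric, $\ker S$ is the orthogonal complement of this one space. So the fiber has a constant tangent space, and it is an open subset of $\theta+\ker S(\theta)$.

In particular, $g(\theta+s\nabla H(\theta))=g(\theta)$ for small $s$. Integrating in $s$ and using Equation (8) gives

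$$\Phi(\theta+s\nabla H(\theta))=\Phi(\theta)+s\,g(\theta)\cdot\nabla H(\theta)=\Phi(\theta).$$

Now apply Lemma A.1 with $u=H$ and $F=\Phi$. It shows that $\Phi$ is constant in the direction $\nabla H(\theta)$ on all of $\mathbb R^n$. Hence, $\nabla H(\theta)\perp V=\mathbb R^n$, which contradicts $\nabla H\neq0$.

Steps 2 and 3 give $E(\theta)=\mathbb R^n$ on $U\cap\Omega$. Lemma A.2(c) completes the proof. ∎

### A.3 Proofs of Theorems 3.2 and 3.5

*Proof.* In both theorems, we first obtain Equation (6) for finitely many analytic functions $\Phi_1,\dots,\Phi_k$ on a convex open set $U$.

For Theorem 3.2, take $U=\mathbb R^n$ and apply Lemma A.3.

For Theorem 3.5, let the $\Phi_i$ be the analytic functions that agree with the outputs on $U$. By the identity theorem, their gradients on $\mathbb R^n$ span $V_U$. Let $\mathbf e_j$ be the $j$-th standard basis vector of $\mathbb R^q$. The label $y=f(\theta,x)+(t/\eta)\mathbf e_j$ produces the step $t\nabla f_j(\theta,x)$, which gives Equation (6).

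Now let $V_i$ and $\zeta_i$ be given by Lemma A.4 for $\Phi_i$. Put $V=\sum_iV_i$ and $\zeta=\prod_i\zeta_i$. In a ball contained in $U\cap\{\zeta\neq0\}$, the map $h$ is constant on every slice parallel to any $V_i$. Every small vector in $V$ is a sum of small vectors in the $V_i$. Hence, $h$ is locally constant on $(\theta+V)\cap U\cap\{\zeta\neq0\}$.

Finally, suppose that $h$ is continuous. Let $\theta,\theta+v\in U$ with $v\in V$. If $\zeta(\theta)\neq0$, then $\zeta$ has finitely many zeros on the segment from $\theta$ to $\theta+v$. The map $h$ is constant between these zeros, so $h(\theta+v)=h(\theta)$. By density and continuity, this also holds when $\zeta(\theta)=0$. For Theorem 3.2, take $v=\Pi\theta-\theta$. ∎

### A.4 Proof of Corollary 3.4

*Proof.* In both settings, all loss gradients lie in $V$, so functions of $\Pi\theta$ are conserved. Conversely, let $h$ be a continuous law, and fix $x\in\mathcal X$.

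(a) Let $\Phi_i=f_i(\cdot,x)$. The step with label $y$ is $T_t$ with $t=\eta(y-f(\theta,x))$. The labels fill an open set and $f$ is continuous. So near each point, one ball of values of $t$ is available for all $\theta$.

(b) Let $\pi(\theta)$ be the softmax of $f(\theta,x)$. Consider a batch of copies of $x$ with label frequencies $\rho$. Its step is

$$\eta\sum_i\big(\rho_i-\pi_i(\theta)\big)\nabla f_i(\theta,x).$$

The map $h$ is conserved for every rational probability vector $\rho$, and by continuity for every probability vector. Take $\rho=\pi(\theta)+(t/\eta)(\mathbf e_i-\mathbf e_j)$ with $|t|<\eta\min_l\pi_l(\theta)$. This gives the step $t\nabla(f_i-f_j)$. The bound on $|t|$ is positive and continuous in $\theta$.

In both cases, Theorem 3.2 shows that $h$ is invariant under translation by the span of the corresponding gradients. The sum of these spans, over all inputs and indices, is $V$. ∎

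### A.5 Proof of Proposition 3.6

*Proof.* Put $z=\theta+\frac{\beta}{1-\beta}p$. One update changes $z$ by $-\frac{\eta}{1-\beta}\nabla L(\theta)$, so functions of $\Pi z$ are conserved.

Conversely, let $h$ be a continuous law. The label $y=f(\theta,x)$ gives the update $(\theta,p)\mapsto(\theta+\beta p,\beta p)$. Its iterates converge to $(z,0)$, so $h(\theta,p)=h(z,0)$. Since $p$ is free, $z$ and $\theta$ can be chosen independently. Varying the label now gives

$$h(z+t\nabla f_j(\theta,x),0)=h(z,0)$$

for all $z$, $\theta$, $x$, $j$ and $t$. Thus, $h(z,0)$ depends only on $\Pi z$. ∎

### A.6 Proof of Corollary 3.7

*Proof.* The stated perturbations do not change $z_1$ on $\mathcal X$, so they lie in $V^\perp$.

Conversely, let $a=(A_l,c_l)_{l\le D}\in V^\perp$. Then $\partial_az_D=0$ for all $\theta$ and all $x\in\mathcal X$. Suppose that $\partial_az_l\equiv0$ for some $l\ge2$. This means that

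$$A_l\,\phi(z_{l-1})+c_l+W_l\big(\phi'(z_{l-1})\odot\partial_az_{l-1}\big)=0,$$

where $\odot$ is the entrywise product. Neither $z_{l-1}$ nor $\partial_az_{l-1}$ depends on $W_l$. Hence,

$$A_l\,\phi(z_{l-1})+c_l=0,\qquad\phi'(z_{l-1})\odot\partial_az_{l-1}=0.$$

As $b_{l-1}$ varies, $\phi(z_{l-1})$ fills a box with nonempty interior. So $A_l=0$ and $c_l=0$. For each $x$, every entry of $\phi'(z_{l-1})$ is a nonzero analytic function of $\theta$. So $\partial_az_{l-1}\equiv0$.

By downward induction, $a$ vanishes outside the first layer, and $A_1x+c_1=\partial_az_1=0$ on $\mathcal X$. If $\mathcal X$ lies in no affine hyperplane, then $V^\perp=\{0\}$, and Corollary 3.4 shows that every continuous law is constant. ∎
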